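# Reptile Can Unlearn a Shared Subspace: Head Dominance in Two-Layer Linear Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reptile on a two-layer linear network provably learns a line shared by its training tasks. Saunshi et al. (2020), who proved this for every scale of identity initialization, left the case of a $k$-dimensional subspace open. We show that their guarantee does not extend to any $k\ge2$. The obstruction is a property termed *head dominance*, which neither gradient flow nor averaging can undo. Our analysis shows that i) from a small identity initialization, Reptile erases one direction of the task subspace, so that a new task needs $\Omega(d)$ samples in ambient dimension $d$; ii) from a wide Gaussian initialization of any scale, full fine-tuning needs $\Omega(d)$ samples however many tasks were seen; and iii) with one extra neuron, a dimension-free sample size for last-layer adaptation requires $\Omega(d^k)$ training tasks. We also give a variant that discards the head after each task. It attains $O(k)$ new-task sample complexity from every scale of identity initialization, using polynomially many tasks.

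## 1 Introduction

Gradient-based meta-learning searches for an initialization from which new tasks can be learned with few samples (Finn et al., 2017). Reptile is among the simplest such methods: it trains on one task and moves the initialization part of the way toward the result (Nichol et al., 2018). Its success is commonly attributed to learning a representation shared by the tasks.

Saunshi et al. (2020) made this explanation rigorous for two regression tasks $\pm\theta_*\in\mathbb R^d$. Linear regression needs $\Omega(d)$ samples on a new task from any learned initialization. A two-layer linear network trained by Reptile needs $O(1)$. Their proof reduces the dynamics to two scalars, and they list $O(k)$ sample complexity for a $k$-dimensional task subspace as an open problem. This gives our first question (**Q1**): *does the guarantee for Reptile extend from a line to a subspace?*

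Their network also has exactly $d$ hidden neurons and starts with a zero head. Networks in use are often wider, and their heads start at random. This suggests a second question (**Q2**): *how do the width and the head affect subspace learning, and which Reptile-like method succeeds at every initialization scale?*

We study both questions for the predictor $x\mapsto x^\top Bw$, with representation $B\in\mathbb R^{d\times m}$ and head $w\in\mathbb R^m$. The central object is the matrix $ww^\top-B^\top B$. Gradient flow conserves it, while the interpolation step of Reptile changes it. Once its largest eigenvalue is positive, that eigenvalue can never decrease, and the representation can never outgrow the head by more than a fixed factor. Our contributions are as follows.

❖ **Lower bounds.** The answer to Q1 is negative. For every $k\ge2$ there are $k+1$ tasks on which Reptile fails from all sufficiently small identity initializations, however small its interpolation step is. Wide networks are dominated by the head from the start, which gives lower bounds at every initialization scale.

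❖ **A remedy.** Keeping the trained representation and resetting the head gives excess risk $O(\sigma^2k/n)+\epsilon$ from $n$ samples with noise level $\sigma$. Hence a Reptile-like method does achieve the rate asked for in the open problem.

**Notation.** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Rounds are indexed by $t$. A dot denotes a derivative in the time $u$ of the inner flow. Positive constants $c,C$ may change between lines and never depend on $d$.

### 1.1 Related Work

**Subspace learning by meta-learning.** The closest work is Saunshi et al. (2020), whose model, algorithm and adaptation rule we retain. Collins et al. (2022a,b) prove subspace recovery for MAML, ANIL and FedAvg at width exactly $k$, from an initialization with a small head and some alignment to the subspace. Yüksel et al. (2024) treat first-order ANIL at widths between $k$ and $d$. Methods with a separate head for each task are analyzed by Du et al. (2021) and Tripuraneni et al. (2021). To our knowledge, no earlier lower bound applies to the two-layer initialization that Reptile produces.

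**Conservation laws.** Conservation of $ww^\top-B^\top B$ is classical (Saxe et al., 2014; Arora et al., 2018; Du et al., 2018). Its effect on the tangent kernel is studied by Azulay et al. (2021) and Kunin et al. (2024). Following the drift of a conserved quantity is an established technique, used for SGD by Kunin et al. (2021), for sharpness-aware minimization by Li et al. (2024), and for scalar Reptile by Saunshi et al. (2020). Wojtowytsch (2020) uses the invariance under gradient flow of a cone of neurons like the one below. We combine this invariance with convexity of the cone.

**Small initialization.** Gradient flow leaves the origin along a rank-one direction (Gidel et al., 2019; Li et al., 2021). Lemma 5 is a version of this known phenomenon, proved in the form we need.

## 2 Preliminaries

This section reviews the model and then introduces head dominance.

### 2.1 Recap of Reptile

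A task is a vector $\theta\in\mathbb R^d$. Its samples are $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(\theta^\top x,\sigma^2)$. Write

$$Z=\begin{pmatrix}B\\ w^\top\end{pmatrix},\qquad \beta=Bw,\qquad r=\theta-\beta,\qquad K=BB^\top+|w|^2I,\qquad S(g)=\begin{pmatrix}0&g\\ g^\top&0\end{pmatrix}.$$

Gradient flow on the population loss $\frac12|r|^2$ is

$$\dot Z=S(r)Z,\qquad\text{which gives}\qquad\dot\beta=Kr.\tag{1}$$

**Algorithm 1 (Reptile).** For $t=0,\dots,T-1$, draw an independent task $\theta_t$, let $Y_t$ be the limit of (1) started at $Z_t$, and set $Z_{t+1}=(1-\tau)Z_t+\tau Y_t$, where $\tau\in(0,1)$.

The limit always exists. Along (1), $|r|$ does not increase and $D=B^\top B-ww^\top$ is constant. The identities $|w|^4=|\beta|^2-w^\top Dw$ and $\|B\|_F^2=\operatorname{tr}D+|w|^2$ then bound the trajectory. Bounded gradient flows of analytic functions converge (Absil et al., 2005).

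A new task supplies $n\ge1$ samples $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$. We consider two ways to adapt.

* **Head adaptation** returns
$$\hat\beta=\beta^\circ+\Sigma X^\top\phi(X\Sigma X^\top)(y-X\beta^\circ),\qquad\Sigma=B_TB_T^\top,\tag{2}$$
where $\beta^\circ\in\{0,\beta_T\}$ and $0\le\phi(x)\le1/x$. Ridge regression on the head, with $\beta^\circ=0$ and $\phi(x)=1/(x+\lambda)$, is the rule of Saunshi et al. (2020). Early-stopped gradient flow on the head also has this form.
* **Full fine-tuning** runs gradient flow on $\frac12|XBw-y|^2$ from $Z_T$ and returns $\hat\beta=Bw$ at any stopping time.

The excess risk is $\mathcal E_n=\mathbb E|\hat\beta-\theta|^2$, averaged over the new task and its samples with $Z_T$ fixed.

### 2.2 Prelude on Head Dominance

For $z=(b,\omega)\in\mathbb R^d\times\mathbb R$, let $Q(z)=\omega^2-|b|^2$, and let $\mathcal L=\{(b,\omega):|b|\le\omega\}$ be the Lorentz cone. Define

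$$\mu(Z)=\max_{|v|=1}Q(Zv)=\lambda_{\max}(ww^\top-B^\top B).$$

We call $Z$ **$\chi$-dominated**, for $\chi\ge1$, if some unit vector $v$ satisfies $Q(Zv)>0$ and $Z(v+x)\in\mathcal L$ for all $|x|\le1/\chi$. By the triangle inequality, it suffices that

$$w^\top v-|Bv|\ \ge\ (\|B\|+|w|)/\chi\ >\ 0.\tag{3}$$

**Lemma 1.** *(Dominance is permanent.) Let $Z$ be $\chi$-dominated. Let $Z^+$ be a convex combination of points on, or limits of, flows $\dot Z=S(g(u))Z$ started at $Z$, for arbitrary continuous $g$. Then $Z^+$ is $\chi$-dominated with the same $v$, and $\mu(Z^+)\ge\mu(Z)$. Moreover, every $\chi$-dominated point satisfies*

$$\|B\|\le\chi|w|,\qquad 0<\mu\le|w|^2\le\mu+|\beta|.\tag{4}$$

The lemma covers gradient flow on any smooth loss of $Bw$. It therefore allows finite samples, finite inner time, and averaging over several tasks as in FedAvg (McMahan et al., 2017).

**Cost of being dominated.** By (4), $|w|^2I\preceq K\preceq(1+\chi^2)|w|^2I$. The kernel that drives fine-tuning can favor the task subspace by only a bounded factor.

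### 2.3 Assumptions and Prerequisites

The following assumption holds throughout.

**Assumption 1.** Tasks are unit vectors in a subspace $U$ of dimension $k\le d/2$. Their covariance restricted to $U$ is at least $\nu I$, for some $\nu>0$.

Write $V=\operatorname{tr}\operatorname{Cov}(\theta)\in[k\nu,1]$. We measure a representation by its weakest task direction,

$$s_T=\min_{q\in U,\ |q|=1}|B_T^\top q|^2.$$

The *identity initialization* is $m=d$, $B_0=\kappa I_d$, $w_0=0$. In this case $w$ and $r$ stay in $U$, so $B_t=B_t^U\oplus\kappa I_{U^\perp}$. Only the $(k+1)\times k$ block $Z_t^U$ evolves, and its dynamics do not involve $d$.

Two lemmas convert properties of $Z_T$ into sample complexity bounds.

**Lemma 2.** *If $\Sigma=\Sigma_U\oplus\kappa^2I_{U^\perp}$, then head adaptation has $\mathcal E_n\ge\nu/8$ whenever*

$$n\le d\cdot\min\Big\{\frac1{400},\ \frac{\sqrt\nu\,\kappa^2}{40(1+|\beta^\circ|+\sigma)\,s_T}\Big\}.$$

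**Lemma 3.** *If $Z_T$ is $\chi$-dominated, then full fine-tuning has $\mathcal E_n\ge V/8$ whenever*

$$n\le\frac{Vd}{320(1+\chi^2)(1+\sigma)^2}.$$

Lemmas 1–3 are proved in Appendix A.

## 3 Reptile at Width $d$

This section treats the setting of the open problem. The identity initialization has $\mu(Z_0)=-\kappa^2$, so it is not dominated. We show that Reptile becomes dominated when $\kappa$ is small.

**Theorem 1.** *(Reptile erases a task direction.) Fix $\delta\in(0,1)$ and $0<\underline\tau\le\bar\tau<1$. Suppose that one of the following holds.*

*(a) For some unit $e\in U$ and $\gamma>0$, $\theta^\top e\ge\gamma$ almost surely. Set $\mathcal I=(0,\bar\tau]$.*

*(b) Two independent tasks are almost surely not antipodal. Set $\mathcal I=[\underline\tau,\bar\tau]$.*

*There are $\kappa_0\in(0,\frac12]$ and $C$, depending only on $\delta$, $\mathcal I$ and the task law within $U$, with the following property. For every $\kappa\in(0,\kappa_0]$, $\tau\in\mathcal I$ and $T\ge0$, Reptile from the identity initialization satisfies, with probability at least $1-\delta$:*

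*i) $s_T\le C$ and $|\beta_T|\le C$;*

*ii) if $\tau T\ge C\log(1/\kappa)$, then $Z_T$ is $C$-dominated and*

$$|w_T|^2\ge\frac{\sqrt{\tau T}}C,\qquad s_T\le\frac C{\sqrt{\tau T}}.$$

For every $k\ge2$, case (a) includes the uniform law on the $k+1$ tasks $e_1,\dots,e_k$ and $k^{-1/2}\sum_ie_i$. These affinely span $\mathbb R^k$, so Assumption 1 holds. Case (b) includes the uniform law on the unit sphere of $U$. Combining the theorem with Lemmas 2 and 3 answers Q1.

**Corollary 1.** *In the setting of Theorem 1, there are $c,C>0$, independent of $d,\kappa,\tau,T$, such that the following holds with probability at least $1-\delta$. Head adaptation has $\mathcal E_n\ge\nu/8$ for all $n\le c\kappa^2d$. If $\tau T\ge C\kappa^{-4}$, both head adaptation and full fine-tuning have $\mathcal E_n\ge\nu/8$ for all $n\le cd$.*

**More tasks do not help.** In case (a), the threshold $\kappa_0$ does not depend on $\tau$. The corollary thus covers the schedule $\tau\asymp T^{-1/3}$ of Saunshi et al. (2020). Under that schedule $s_T=O(T^{-1/3})$, so one task direction ends up weaker than every direction orthogonal to the tasks.

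**Why a line is special.** From a small initialization, training on $\theta$ returns approximately $(\theta,1)v^\top$ for a hidden direction $v$, and later tasks reuse that direction. The vectors $(\theta,1)$ lie on the boundary of $\mathcal L$, and a mixture of two distinct ones lies in its interior. On a line, however, the only other task is $-\theta$. The flow fits it by changing the sign of the head, so this mixture never forms. The proof of Theorem 1 is in Appendix B.

## 4 Reptile at Larger Width

Next, we turn to Q2. When $m>d$, the matrix $B$ has a nontrivial kernel. A head with a nonzero component in that kernel satisfies (3) for some $\chi$, whatever the initialization scale.

**Theorem 2.** *Let $m\ge2d$. Let the entries of $B_0$ and $w_0$ be independent centered Gaussians with standard deviations $\rho_1$ and $\rho_2$ respectively, where $0<\rho_1\le\rho_2$. With probability at least $1-3e^{-cm}$, for an absolute $c>0$, the following holds for all $\tau$, all $T$ and all sequences of training tasks. The iterate $Z_T$ is $8$-dominated, and full fine-tuning has $\mathcal E_n\ge V/8$ whenever $n\le cVd/(1+\sigma)^2$.*

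Gaussian Xavier initialization, with $\rho_1^2=2/(m+d)$ and $\rho_2^2=2/(m+1)$, is included.

**One extra neuron slows down head adaptation.** With spare width, $B$ need not lose a task direction. However, the head limits the *product* of the growth factors of all $k$ directions.

**Theorem 3.** *Let $m=d+1$, $B_0=[\kappa I_d,\ 0]$ and $w_0=\kappa e_{d+1}$, for any $\kappa>0$. There is $C_k$, depending only on $k$, such that for all $\tau$, all $T$ and all sequences of training tasks, $|\beta_T|\le C_k$ and*

$$s_T\le\max\Big\{C_k,\ \kappa^2\big(2k+2+16\tau T/\kappa^2\big)^{1/k}\Big\}.$$

Fix $\kappa,k,\nu,\sigma$ and $n$, and let $d$ grow. By Lemma 2, head adaptation can reach $\mathcal E_n<\nu/8$ only if $s_T=\Omega(d)$. This requires $T=\Omega(d^k)$. Both theorems are proved in Appendix C.

## 5 Subspace Learning Made Possible

The lower bounds rely on carrying the head from one task to the next. We therefore use interpolation step $1$ for the representation and $0$ for the head. Zeroing the head between tasks was proposed for MAML, on different grounds, by Kao et al. (2022).

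**Algorithm 2 (Reptile with head reset).** Set $B_0=\kappa I_d$. In round $t$, run (1) on $\theta_t$ from $(B_t,0)$, and let $B_{t+1}$ be the first layer of the limit.

**Theorem 4.** *Let $\kappa>0$, $M\ge\kappa^{-2}$ and $T\ge1024\,kM^2/(\nu^2\delta)$. With probability at least $1-\delta$, Algorithm 2 gives $s_T\ge M$. On this event, for every $n\ge2k+8$, ridge regression on the head with $\lambda=n\kappa\sqrt M$ satisfies*

$$\mathcal E_n\le\frac{4\sigma^2k}n+\frac{C(1+\sigma^2)\,d\,\kappa}{\sqrt M},$$

*where $C$ is an absolute constant.*

Excess risk $\epsilon$ is therefore reached with $n=O(k+\sigma^2k/\epsilon)$. The number of training tasks is polynomial in $d,k,\sigma,\kappa,1/\kappa,1/\nu,1/\epsilon$ and $1/\delta$. This covers the task laws and initializations on which Theorem 1 shows that Reptile fails. The proof is in Appendix D.

## 6 Discussions

This work shows that the one-dimensional guarantee for Reptile does not extend to higher-dimensional task subspaces. Interpolating between the solutions of different tasks can make the head dominant, and later training cannot reverse this. At width $d$, one task direction is then erased. At larger width, the fine-tuning kernel stays nearly isotropic. Resetting the head restores $O(k)$ sample complexity.

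**Limitations and future directions.** As in the open problem, we use linear networks, isotropic Gaussian inputs and gradient flow in the inner loop. Theorem 1 makes no claim for large $\kappa$. For symmetric task laws, it needs $\tau$ to be bounded away from zero. Theorem 2 concerns full fine-tuning only. Finite inner step sizes and nonlinear activations are natural next cases.

---

## A Missing Proofs for the Preliminaries

### A.1 Proof of Lemma 1

For any fixed vector $v'$, the vector $z=Zv'=(b,\omega)$ obeys $\dot b=\omega g$ and $\dot\omega=g^\top b$. Hence $Q(z)$ is constant. If $z(0)\in\mathcal L\setminus\{0\}$, linearity keeps $z$ nonzero, and $Q(z)\ge0$ then prevents $\omega$ from vanishing. So $z$ stays in the closed cone $\mathcal L$.

The cone is convex. By the reverse Cauchy–Schwarz inequality, $\sqrt Q$ is superadditive and concave on it. Consequently,

$$Zv'\in\mathcal L\quad\Longrightarrow\quad Z^+v'\in\mathcal L\ \text{ and }\ Q(Z^+v')\ge Q(Zv').\tag{5}$$

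Taking $v'=v+x$ shows that dominance is preserved. Taking $v'$ to be a maximizer in the definition of $\mu$, with its sign chosen so that $Zv'\in\mathcal L$, shows that $\mu$ does not decrease.

For $|x|=1/\chi$, adding the two inequalities $|B(v\pm x)|\le w^\top(v\pm x)$ gives $|Bx|\le|w|$. Thus $\|B\|\le\chi|w|$. Clearly $0<\mu\le|w|^2$. Finally, $|w|^4-|\beta|^2=Q(Zw)\le\mu|w|^2$ implies $|w|^2\le\mu+|\beta|$. ∎

### A.2 Proofs of Lemmas 2 and 3

We use the bounds of Davidson and Szarek (2001). For an $n\times p$ standard Gaussian matrix with $n\le p$, each of the events $\sigma_n\le\sqrt p-\sqrt n-x$ and $\sigma_1\ge\sqrt p+\sqrt n+x$ has probability at most $e^{-x^2/2}$.

Let $X_\perp$ be the restriction of $X$ to $U^\perp$, and let $1\le n\le d/400$. Fix $\theta$, $\beta^\circ$ and a unit vector $q$. Apply the bound above with $x=2.2$, and apply Markov's inequality twice. With probability at least $1/2$,

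$$\sigma_n(X)\ge\sigma_n(X_\perp)\ge\tfrac12\sqrt d,\qquad|Xq|\le\sqrt{5n},\qquad|y-X\beta^\circ|\le\sqrt{5n}\,(|\theta-\beta^\circ|+\sigma).\tag{6}$$

We also use $\|(|\xi|-c)_+\|_{L^2}\ge\|\xi\|_{L^2}-c$.

**Proof of Lemma 2.** Let $q\in U$ be a unit eigenvector of $\Sigma$ with eigenvalue $s_T$. On (6), $X\Sigma X^\top\succeq(\kappa^2d/4)I$. Therefore (2) gives

$$|q^\top(\hat\beta-\beta^\circ)|\le\frac{20\,s_T\,n\,(1+|\beta^\circ|+\sigma)}{\kappa^2d}\le\frac{\sqrt\nu}2.$$

Since $\mathbb E(q^\top(\theta-\beta^\circ))^2\ge\nu$, we obtain

$$\mathcal E_n\ge\tfrac12\,\mathbb E\big(|q^\top(\theta-\beta^\circ)|-\sqrt\nu/2\big)_+^2\ge\nu/8.\qquad∎$$

**Proof of Lemma 3.** Let $\zeta=y-X\beta$ and $g=X^\top\zeta$. Fine-tuning follows $\dot Z=S(g)Z$, so (4) holds along the whole path. Put $\Upsilon=(g^\top Kg)^{1/2}$, which is at least $|w|\,\sigma_n(X)\,|\zeta|$. Then

$$|\dot\beta|=|Kg|\le\sqrt{1+\chi^2}\,|w|\,\Upsilon,\qquad-\frac{d|\zeta|}{du}=\frac{\Upsilon^2}{|\zeta|}\ge\sigma_n(X)\,|w|\,\Upsilon.$$

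Integrating gives $|\hat\beta-\beta_T|\le\sqrt{1+\chi^2}\,|y-X\beta_T|/\sigma_n(X)$.

On (6) with $\beta^\circ=\beta_T$, the condition on $n$ bounds this by $\frac14|\theta-\beta_T|+\frac14\sqrt V$. Since $\mathbb E|\theta-\beta_T|^2\ge V$,

$$\mathcal E_n\ge\tfrac12\,\mathbb E\big(\tfrac34|\theta-\beta_T|-\tfrac14\sqrt V\big)_+^2\ge V/8.\qquad∎$$

## B Missing Proofs for Width $d$

In B.1–B.3 we identify $U$ with $\mathbb R^k$ and write $Z$ for the evolving block. For a task $\theta$, let $a=(\theta,1)$.

### B.1 The Inner Flow

Along (1), $\|\dot Z\|_F^2=r^\top Kr\ge|w|^2|r|^2$. Hence

$$-\frac{d|r|}{du}=\frac{\|\dot Z\|_F^2}{|r|}\ge|w|\,\|\dot Z\|_F\ge|w|^2|r|.\tag{7}$$

**Lemma 4.** *i) From a dominated point, $r\to0$ exponentially, and the path has length at most $|r(0)|/\sqrt\mu$.*

*ii) If $|w(0)|\ge3/4$ and $|r(0)|<1/8$, then $r\to0$, and the path has length at most $2|r(0)|$.*

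*iii) Let $q,v$ be unit vectors with $q\ne-\theta$, and let $\alpha>0$. The flow from $\alpha(q,1)v^\top$ converges to $av^\top$, and the limit depends continuously on the starting point there.*

*Proof.* Part i) follows from (7), (4) and conservation of $\mu$. For ii), as long as $|w|\ge1/2$, (7) bounds the length by $2|r(0)|<1/4$. So $|w|$ never reaches $1/2$.

For iii), the solution keeps the form $\alpha(q,1)v^\top$, with

$$\dot q=\theta-(\theta^\top q)q,\qquad\dot\alpha=\alpha(\theta^\top q-\alpha^2).$$

Thus $q\to\theta$ and $\alpha\to1$. Continuity of the limit follows from continuity of the flow over finite times, together with ii). ∎

**Lemma 5.** *For every $c_0>0$ there are $\varepsilon_0,C_0>0$ with the following property. If $0<\varepsilon=\|Z\|_F\le\varepsilon_0$ and $p=Z^\top a$ satisfies $|p|\ge c_0\varepsilon$, then the limit $Y$ of (1) obeys*

$$\big\|Y-a\,p^\top/|p|\big\|_F\le C_0\varepsilon^{2/3}.$$

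*Proof.* Let $v=p/|p|$ and $u_1=\frac23\log(1/\varepsilon)$. Since $\|S(r)\|=|r|\le1+\varepsilon^2$, we have $\|Z(u)\|_F\le2\varepsilon e^u$ for $u\le u_1$.

Write $\dot Z=S(\theta)Z-S(\beta)Z$, and note that $|\beta|\le\|Z\|_F^2/2$. Duhamel's formula gives

$$\|Z(u_1)-e^{u_1S(\theta)}Z(0)\|_F\le2\varepsilon^3e^{3u_1}=2\varepsilon.$$

The symmetric matrix $S(\theta)$ has eigenvalue $1$ on $a$, and its other eigenvalues are nonpositive. Therefore

$$\|Z(u_1)-\alpha_1av^\top\|_F\le3\varepsilon,\qquad\alpha_1=\tfrac12e^{u_1}|p|\in\big[\tfrac12c_0\varepsilon^{1/3},\ \varepsilon^{1/3}\big].$$

For $u\ge u_1$, compare $Z$ with the exact solution $\alpha av^\top$, where $\dot\alpha=\alpha(1-\alpha^2)$ and $\alpha(u_1)=\alpha_1$. Let $E$ be the Frobenius distance between the two solutions.

The Hessian of the loss is at least $-|r|I$. While $E\le1$, we have $|r|\le1-\alpha^2+2E$ on the segment joining the solutions. So $\dot E\le(1-\alpha^2+2E)E$, which gives

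$$\frac d{du}\frac E\alpha\le2\Big(\frac E\alpha\Big)^2.$$

Initially $E/\alpha\le6\varepsilon^{2/3}/c_0$. For small $\varepsilon$, this ratio at most doubles over a further time $\log(1/\varepsilon)$. At that time $1-\alpha^2\le\varepsilon^2/\alpha_1^2\le4\varepsilon^{4/3}/c_0^2$. Thus $Z$ is within $O(\varepsilon^{2/3})$ of $av^\top$, and Lemma 4 ii) completes the proof. ∎

### B.2 Reptile Becomes Dominated

**Lemma 6.** *In the setting of Theorem 1, there are $\kappa_0,C$ such that for all $\kappa\le\kappa_0$ and $\tau\in\mathcal I$, the following holds with probability at least $1-\delta/2$. There are a round $t_*\le C/\tau$ and a unit $v\in U$ such that $\|Z_t\|_F\le2$ for $t\le t_*$, and*

$$w_{t_*}^\top v-|B_{t_*}v|\ge(\kappa+\|Z_{t_*}\|_F)/C.\tag{8}$$

*Proof.* **Small $\tau$, in case (a).** Let $\eta=1-|\mathbb E\theta|>0$. Fix an integer $N\ge\max\{8/(\eta^2\delta),\,16/(\gamma\eta)\}$, and set

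$$t_*=N\lceil\kappa/\tau\rceil,\qquad h_t=\kappa+\tau t.$$

Then $t_*\ge N$ and $N\kappa\le\tau t_*\le N(\kappa+\tau)$. We take $\kappa,\tau\le\tau_0$, where $\tau_0$ is sufficiently small in terms of $N,\gamma,\eta,k$. In particular, $(1-\tau)^{t_*}\ge1/2$. The rescaled iterates satisfy

$$\tilde Z_t:=(1-\tau)^{-t}Z_t=Z_0+\sum_{i<t}c_iY_i,\qquad c_i=\tau(1-\tau)^{-i-1}\in[\tau,2\tau].$$

Let $C_0$ be the constant of Lemma 5 for $c_0=\gamma^3/(4\sqrt k+16)$. Put $\varepsilon_1=C_0((\sqrt k+4)h_{t_*})^{2/3}$, which tends to zero with $\tau_0$. We prove by induction that, for $t<t_*$,

$$\|Y_t-a_tv_t^\top\|_F\le\varepsilon_1\quad\text{for a unit }v_t\text{ with}\quad x_t:=(\gamma-v_t^\top e)_+\le\gamma/2.\tag{9}$$

Assume (9) for all earlier rounds. Then $\|\tilde Z_t\|_F\le(\sqrt k+4)h_t$. Moreover, $p=\tilde Z_t^\top a_t$ is within $3\varepsilon_1h_t$ of

$$\kappa\theta_t+\sum_{i<t}c_i(a_t^\top a_i)\,v_i.$$

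We have $a_t^\top a_i=\frac12|\theta_t+\theta_i|^2\in[2\gamma^2,2]$. So the total weight $H=\kappa+\sum_{i<t}c_ia_t^\top a_i$ is at least $\gamma^2h_t$. It follows that

$$|p|\ge p^\top e\ge\tfrac12\gamma H-3\varepsilon_1h_t\ge\tfrac14\gamma^3h_t.$$

Lemma 5 now applies to $Z_t$ and gives the first part of (9), with $v_t=p/|p|$.

For the second part, use $|p|\le H+3\varepsilon_1h_t$ and $p^\top e\ge\gamma H-4\tau\sum_{i<t}x_i-3\varepsilon_1h_t$. Since $h_t\ge\kappa+\tau$ whenever the sum is nonempty,

$$x_t\le\frac{24\varepsilon_1}{\gamma^3}+\frac{16}{\gamma^3}\,\frac\tau{\kappa+\tau}\sum_{i<t}x_i.$$

The same inequality holds at earlier rounds. The discrete Grönwall inequality gives $x_t\le24\varepsilon_1\gamma^{-3}e^{16N/\gamma^3}$. This is at most $\gamma/2$ for small $\tau_0$, proving (9).

By Chebyshev's inequality, $|\sum_{i<t_*}\theta_i|\le(1-\eta/2)t_*$ with probability at least $1-4/(\eta^2N)\ge1-\delta/2$. Put $\alpha_i=c_iv_i^\top e\ge\gamma\tau/2$. On this event,

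$$\sum_i\alpha_i-\Big|\sum_i\alpha_i\theta_i\Big|=\min_{|q|=1}\sum_i\alpha_i(1-q^\top\theta_i)\ge\frac{\gamma\tau}2\Big(t_*-\Big|\sum_i\theta_i\Big|\Big)\ge\frac{\gamma\eta}4\,\tau t_*.$$

By (9), the vector $(b,\omega)=\tilde Z_{t_*}e$ therefore satisfies

$$\omega-|b|\ge\tau t_*\Big(\frac{\gamma\eta}4-\frac1N-3\varepsilon_1\Big)\ge\frac{\gamma\eta}8\,\tau t_*.$$

Since $h_{t_*}\le2\tau t_*$ and $(1-\tau)^{t_*}\ge1/2$, this proves (8) with $v=e$. Also $\|Z_t\|_F\le(\sqrt k+4)h_{t_*}\le2$ for $t\le t_*$.

**$\tau$ in a compact subinterval of $(0,1)$.** This covers case (b), and the remaining range $[\tau_0,\bar\tau]$ of case (a). Almost surely there is a first index $j$ with $\theta_j\ne\theta_0$, and it satisfies $\theta_j\ne-\theta_0$. Fix such a task sequence and let $\kappa\to0$.

Lemma 5 gives $Z_1\to\tau a_0\theta_0^\top$. Put $\alpha_t=1-(1-\tau)^t$. Repeated use of Lemma 4 iii) gives

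$$Z_t\to\alpha_ta_0\theta_0^\top\quad(t\le j),\qquad Z_{j+1}\to\big[(1-\tau)\alpha_ja_0+\tau a_j\big]\theta_0^\top.$$

These limits are uniform in $\tau$ by compactness, and they have Frobenius norm at most $\sqrt2$. Since $\theta_j\ne\theta_0$, the bracket lies in the interior of $\mathcal L$, uniformly in $\tau$.

The conclusion thus holds with $t_*=j+1$ and $v=\theta_0$, for some $\kappa_0>0$ and $C<\infty$ that depend on the task sequence. Choose deterministic values that are valid with probability at least $1-\delta/2$. ∎

### B.3 Dynamics After Dominance

**Lemma 7.** *Run Reptile with unit tasks in $\mathbb R^k$, at width $m\le k+1$, from a $\chi$-dominated point with $|\beta_0|\le2$. There are $\bar\beta\ge3$ and $c>0$, depending only on $k$ and $\chi$, such that for all $t$:*

*i) $\|Z_{t+1}\|_F^2\le\|Z_t\|_F^2+4\chi\tau$;*

*ii) $|\beta_t|\le\bar\beta$;*

*iii) there are numbers $P_t\in[c\mu_t,\mu_t/c]$ for which $P_t^2+\log P_t$ increases in round $t$ by at least $c\,\tau(1-\tau)|\theta_t-\beta_t|^2$.*

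*Proof.* Drop the round index, and write $\Delta=Y-Z$, with blocks $\Delta_B$ and $\Delta_w^\top$. By Lemmas 1 and 4, the predictor of $Y$ is $\theta$. Expanding gives

$$\beta^+=(1-\tau)\beta+\tau\theta-\tau(1-\tau)\Delta_B\Delta_w,\tag{10}$$

$$\|Z^+\|_F^2=(1-\tau)\|Z\|_F^2+\tau\|Y\|_F^2-\tau(1-\tau)\|\Delta\|_F^2.\tag{11}$$

**Proof of i).** Along (1), $\frac d{du}\|Z\|_F^2=4r^\top\beta$. When $|r|\ge1$, we have $r^\top\beta=r^\top\theta-|r|^2\le0$. When $|r|<1$, (4) and (7) give

$$r^\top\beta\le\chi|w|^2|r|\le-\chi\,\frac{d|r|}{du}.$$

Hence $\|Y\|_F^2\le\|Z\|_F^2+4\chi$, and (11) proves i).

**Proof of ii).** Let $b_0=1+2\chi\ge3$ and $\Phi=|\beta|+\frac12\|Z\|_F^2$. Since $|\Delta_B\Delta_w|\le\frac12\|\Delta\|_F^2$, the last term of (11) absorbs the last term of (10). This gives

$$\Phi^+\le\Phi+\tau(b_0-|\beta|).\tag{12}$$

The set $\mathcal G=\{|\beta|\le b_0,\ \mu\ge(b_0+1)^2\}$ is forward invariant. Indeed, $\mu$ does not decrease. On $\mathcal G$, Lemma 4 i) gives $\|\Delta\|_F\le1$, so (10) gives $|\beta^+|\le(1-\tau)b_0+\frac32\tau\le b_0$.

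Consider an iterate outside $\mathcal G$. If $|\beta|>b_0$, then $\Phi$ decreases by (12). Otherwise $\mu<(b_0+1)^2$. By (4),

$$\|Z\|_F^2\le(k\chi^2+1)(\mu+|\beta|),\tag{13}$$

so $\Phi\le C_1$ for some $C_1=C_1(k,\chi)$, and $\Phi^+\le C_1+b_0$. Since $|\beta_0|\le b_0$, induction gives $|\beta_t|\le\Phi_t\le C_1+b_0$ until $\mathcal G$ is entered. Afterwards $|\beta_t|\le b_0$.

**Proof of iii).** Let $v$ witness dominance. Set $v_0=v$ and $v_j=v+e_j/(2\chi)$ for $1\le j\le m$. Define $Q_j=Q(Zv_j)$ and $P=\sum_{j=0}^mQ_j$.

Let $v_*$ be a unit maximizer for $\mu$ with $Zv_*\in\mathcal L$. Dominance gives $Z(v_j-v_*/(2\chi))\in\mathcal L$. Superadditivity of $\sqrt Q$, together with $|v_j|\le2$, then yields

$$\mu/(4\chi^2)\le Q_j\le4\mu.$$

So $P$ is comparable to $\mu$.

Both $Zv_j$ and $Yv_j$ lie on the graph $\omega=\sqrt{Q_j+|b|^2}$. By (4) and ii), both satisfy $\omega^2\le W:=4(\mu+\bar\beta)$. The graph is $\sqrt{1-Q_j/W}$-Lipschitz over the corresponding ball of $b$. Writing $\Delta v_j=(b',\omega')$, we obtain

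$$-Q(\Delta v_j)=|b'|^2-\omega'^2\ge\frac{Q_j}W|b'|^2\ge\frac{Q_j}{2W}|\Delta v_j|^2.$$

We also have $Q(Z^+v_j)=Q_j-\tau(1-\tau)Q(\Delta v_j)$ and $\sum_j|\Delta v_j|^2\ge c\|\Delta\|_F^2$. Finally, (13) gives

$$|\theta-\beta|\le\max\{\|Z\|_F,\|Y\|_F\}\,\|\Delta\|_F\le C\sqrt{\mu+\bar\beta}\,\|\Delta\|_F.$$

Combining these estimates,

$$P^+-P\ge G:=c\,\tau(1-\tau)\frac{\mu\,|\theta-\beta|^2}{(\mu+\bar\beta)^2}.$$

Since $|\theta-\beta|\le2\bar\beta$, we may decrease $c$ so that $G\le P$. Then $P^2+\log P$ increases by at least $2PG+G/(2P)$. This proves iii), because $(\mu^2+1)/(\mu+\bar\beta)^2$ is bounded below by a positive constant. ∎

### B.4 Proof of Theorem 1

Work on the event of Lemma 6. For $T\le t_*$, part i) follows from $\|Z_T^U\|_F\le2$.

At round $t_*$, inequality (8) implies (3) for both the block $Z^U$ and the full matrix $Z$, with $\chi$ independent of $d,\kappa,\tau$. It also gives $\mu_{t_*}\ge c\kappa^2$. Since $|\beta_{t_*}|\le2$, Lemma 7 applies to the block from round $t_*$ on.

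The matrix $B_T^U$ is square and $w_T\in U$. Hence, for $T\ge t_*$,

$$\sqrt{s_T}=\sigma_{\min}(B_T^U)\le\min\{\bar\beta/|w_T|,\ \chi|w_T|\}.\tag{14}$$

In particular $s_T\le\chi\bar\beta$, which completes part i).

For part ii), take $C$ large enough that $t_*\le T/2$. Let $\Pi$ be the projection onto the unit ball, and let $\xi_t=|\theta_t-\Pi\beta_t|^2\in[0,4]$. Then $\xi_t\le|\theta_t-\beta_t|^2$, and the conditional mean of $\xi_t$ given the past is at least $V$. By Azuma's inequality, for large $C$,

$$\sum_{T/2\le t<T}\xi_t\ge VT/4$$

with probability at least $1-e^{-cT}\ge1-\delta/2$. On both events, Lemma 7 iii) gives

$$2P_T^2\ge P_T^2+\log P_T\ge c\tau T-C'\log(1/\kappa).$$

If $\tau T\ge C\log(1/\kappa)$ with $C$ large, it follows that $|w_T|^2\ge\mu_T\ge c\sqrt{\tau T}$. Substituting into (14) finishes the proof. ∎

## C Missing Proofs for Larger Width

### C.1 Proof of Theorem 2

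Let $w'$ be the projection of $w_0$ onto $\ker B_0$. This kernel has dimension at least $m/2$ and is independent of $w_0$. By the Gaussian bounds in A.2, with probability at least $1-3e^{-cm}$,

$$\|B_0\|\le2\rho_1\sqrt m,\qquad|w_0|\le2\rho_2\sqrt m,\qquad|w'|\ge\tfrac12\rho_2\sqrt m.$$

Then (3) holds with $v=w'/|w'|$ and $\chi=8$. Lemmas 1 and 3 give the result. ∎

### C.2 Proof of Theorem 3

We first compare the growth of volume with the growth of $Q$.

**Lemma 8.** *Let $\Lambda$ be a linear map that preserves $Q$ and maps $\mathcal L$ into itself. Let $A=(1-\tau)I+\tau\Lambda$. Then $|\det A|\le Q(Az)/Q(z)$ for every $z$ in the interior of $\mathcal L$.*

*Proof.* If all eigenvalues of $\Lambda$ have modulus one, then $|\det A|\le1$, and concavity of $\sqrt Q$ gives the claim.

Otherwise, consider the real invariant subspace belonging to eigenvalues of modulus less than one. Its vectors tend to zero under iteration, so $Q$ vanishes on it. Any subspace on which $Q$ vanishes has dimension at most one. The same argument applies to $\Lambda^{-1}$.

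Since $|\det\Lambda|=1$ and $\Lambda$ preserves the cone, the eigenvalues off the unit circle are a simple pair $\lambda>1$ and $1/\lambda$. Both have eigenvectors with $Q=0$. With $h=(\lambda+1/\lambda)/2\ge1$,

$$|\det A|\le(1-\tau+\tau\lambda)(1-\tau+\tau/\lambda)=(1-\tau)^2+\tau^2+2\tau(1-\tau)h.$$

Let $\langle\cdot,\cdot\rangle_Q$ be the bilinear form of $Q$. Write $z=z_1+z_2$, with $z_1$ in the plane of the two eigenvectors and $z_2$ in its $Q$-orthogonal complement. The complement is $\Lambda$-invariant, and $Q$ is negative definite on it. Cauchy–Schwarz there gives $\langle z_2,\Lambda z_2\rangle_Q\ge Q(z_2)$. Hence

$$\langle z,\Lambda z\rangle_Q\ge h\,Q(z_1)+Q(z_2)\ge h\,Q(z).$$

Expanding $Q(Az)$ proves the lemma. ∎

We now prove the theorem. Here $Z_0=\kappa I_{d+1}$, and only the square block on $U\oplus\mathbb R$ evolves. Write $Z_t$ for that block. It is $2$-dominated by (3), with $v$ the extra hidden coordinate, and $\beta_0=0$. Lemma 7 gives

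$$|\beta_T|\le\bar\beta,\qquad|w_T|^2\le(k+1)\kappa^2+8\tau T.$$

The residual in each round decays exponentially, so the propagator of (1) converges. Thus $Y_t=\Lambda_tZ_t$, with $\Lambda_t$ as in Lemma 8. Apply that lemma with $z=Z_tv$ and multiply over rounds:

$$|\det Z_T|\le\kappa^{k+1}\,\frac{Q(Z_Tv)}{\kappa^2}\le\kappa^{k-1}|w_T|^2.$$

Suppose that $s_T\ge3\bar\beta$. By (4), $|w_T|^2\ge s_T/4$, so $\bar\beta^2/s_T\le|w_T|^2/2$. The Schur complement formula then gives

$$\det(Z_TZ_T^\top)=\det(B_TB_T^\top)\,\big(|w_T|^2-\beta_T^\top(B_TB_T^\top)^{-1}\beta_T\big)\ge\tfrac12s_T^k\,|w_T|^2.$$

Comparing the last two displays,

$$(s_T/\kappa^2)^k\le2|w_T|^2/\kappa^2\le2k+2+16\tau T/\kappa^2.$$

The theorem follows with $C_k=3\bar\beta$. ∎

## D Missing Proofs for Head Reset

### D.1 Growth of the Representation

Work on $U$ and put $D_t=B_t^\top B_t$. Let $w$ be the head at the end of round $t$. The conservation law gives

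$$D_{t+1}=D_t+ww^\top.$$

In particular, $s_t=\lambda_{\min}(D_t)$ does not decrease. Along each inner flow, $B$ is square and $B^\top B\succeq\kappa^2I$. So $K\succeq(\kappa^2+|w(u)|^2)I$, and the residual tends to zero. This yields

$$B_{t+1}w=\theta_t,\qquad\|B_{t+1}-B_t\|_F\le\int|r|\,|w(u)|\,du\le\frac1{2\kappa}\int|r|\big(\kappa^2+|w(u)|^2\big)du\le\frac1{2\kappa}.$$

Suppose that $s_t<M$, and let $q$ be a unit vector with $|B_t^\top q|^2=s_t$. Since $M\ge\kappa^{-2}$, we have $|B_{t+1}^\top q|\le2\sqrt M$. Hence $|q^\top\theta_t|\le2\sqrt M\,|w|$.

Set $M'=16M/\nu$. Split $w=w_{\rm lo}+w_{\rm hi}$ along the eigenspaces of $D_{t+1}$ with eigenvalues at most $M'$ and above $M'$. Since $w^\top D_{t+1}w=1$, we have $|w_{\rm hi}|\le1/\sqrt{M'}$. Therefore

$$|w_{\rm lo}|\ge\frac{(|q^\top\theta_t|-\sqrt\nu/2)_+}{2\sqrt M},\qquad\mathbb E\big[|w_{\rm lo}|^2\mid B_t\big]\ge\frac\nu{16M}=\frac1{M'}.$$

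Let $\Psi_t=\operatorname{tr}(D_t+M'I)^{-1}\in[0,k/M']$. The Sherman–Morrison formula gives

$$\Psi_t-\Psi_{t+1}\ge|(D_{t+1}+M'I)^{-1}w|^2\ge\frac{|w_{\rm lo}|^2}{4M'^2}.$$

Summing expectations and using the monotonicity of $s_t$,

$$\frac{T\,\Pr(s_T<M)}{4M'^3}\le\frac k{M'}.$$

Thus $\Pr(s_T<M)\le1024\,kM^2/(\nu^2T)\le\delta$.

### D.2 Risk on a New Task

Assume that $s_T\ge M$, and put $\varepsilon^2=\kappa/\sqrt M$. Ridge regression on the head returns

$$\hat\beta=\arg\min_\beta\ |X\beta-y|^2+\lambda\,\beta^\top\Sigma^{-1}\beta.$$

Comparison with $\beta=0$ gives $\lambda\hat\beta^\top\Sigma^{-1}\hat\beta\le|y|^2$. Since $\Sigma=\Sigma_U\oplus\kappa^2I$ with $\Sigma_U\succeq MI$,

$$|\hat\beta_\perp|\le\varepsilon|y|/\sqrt n,\qquad|\lambda\Sigma_U^{-1}\hat\beta_U|\le\varepsilon\sqrt n\,|y|.$$

Let $\beta_{\rm LS}=X_U^\dagger y$ be the least squares estimator on $U$. Its risk is $\sigma^2k/(n-k-1)\le2\sigma^2k/n$. The normal equations on $U$ read

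$$\hat\beta_U-\beta_{\rm LS}=-X_U^\dagger X_\perp\hat\beta_\perp-(X_U^\top X_U)^{-1}\lambda\Sigma_U^{-1}\hat\beta_U.$$

With $R=\sqrt n\,\|X_U^\dagger\|$, it follows that

$$|\hat\beta-\beta_{\rm LS}|\le\varepsilon\,\frac{|y|}{\sqrt n}\Big(1+R\,\frac{\|X_\perp\|}{\sqrt n}+R^2\Big).$$

Halko et al. (2011, Proposition 10.4) show that, for $n-k\ge4$ and $x\ge1$,

$$\Pr\Big(\|X_U^\dagger\|\ge\frac{e\sqrt n}{n-k+1}\,x\Big)\le x^{-(n-k+1)}.$$

For $n\ge2k+8$, this gives $\mathbb ER^8\le C$. The $L^4$ norms of $|y|/\sqrt n$ and $\|X_\perp\|/\sqrt n$ are at most $C\sqrt{1+\sigma^2}$ and $C\sqrt d$. Moreover, $X_\perp$ is independent of $R$. By Cauchy–Schwarz,

$$\mathbb E|\hat\beta-\beta_{\rm LS}|^2\le C\varepsilon^2(1+\sigma^2)\,d.$$

The inequality $|\hat\beta-\theta|^2\le2|\beta_{\rm LS}-\theta|^2+2|\hat\beta-\beta_{\rm LS}|^2$ completes the proof of Theorem 4. ∎
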